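# Exact Rates of the Projected Landweber Iteration for Periodic BV–Deblurring with Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the projected Landweber iteration for BV–regularized deblurring of periodic two–dimensional images, for which Daubechies, Teschke and Vese proved weak convergence. We assume that the blur is an injective convolution of norm less than one with a real–analytic kernel, e.g. a Gaussian, and that the initial guess is Lipschitz. We then determine the rate of convergence for all data whose minimizer is not constant. Only two rates occur: the $L_2$–error after $n$ steps is of exact order $n^{-1/2}$ if all edges of the minimizer are strictly stable, and of exact order $n^{-1/6}$ otherwise. In the first case we also find the asymptotic constant and the shape of the iterates near the edges. Both cases occur for every such blur, the second only for a meagre set of data.

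**Keywords.** Linear inverse problems, Landweber iteration, BV restoration, Lower bounds, Prescribed curvature

## 1 Scope of the Problem

A common way to recover an image with edges from a blurred and noisy observation $g$, going back to [ROF92], is to minimize

$$\mathcal F(f)=\|g-Tf\|^2+2\alpha J(f),\qquad J(f)=\int_\Omega|\nabla f| . \tag{1.1}$$

The penalty $J$ is the support function of a closed convex set $C\subset L_2(\Omega)$. Extending the surrogate functional method of [DDD04], Daubechies, Teschke and Vese [DTV07] approach the minimizer $\bar f$ by the iteration

$$f_n=(Id-P_{\alpha C})(f_{n-1}+T^*g-T^*Tf_{n-1}), \tag{1.2}$$

where $P_{\alpha C}$ is the projection onto $\alpha C$; see also [CW05]. They prove weak convergence and give a criterion for norm convergence, which does not cover the BV case. Their interest in norm convergence comes from the wish for rates that survive a refinement of the discretization.

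In this paper we ask how far their convergence result can be improved for their model problem, the removal of a Gaussian blur from a periodic image. We allow any injective convolution with analytic kernel and $\|T\|<1$, any $g\in L_2$, and any Lipschitz $f_0$. The minimizer then has finitely many smooth edges $\Gamma_i$, with jumps $a_i$. Each edge carries a nonnegative Sturm–Liouville operator $L_i$, its second variation. If $\bar f$ is not constant, one of two things happens. When all $L_i$ are invertible,

$$\lim_{n\to\infty} n\|f_n-\bar f\|^2=\lim_{n\to\infty} n^2\big(\mathcal F(f_n)-\mathcal F(\bar f)\big)=\frac1{12}\sum_i a_i^3\int_{\Gamma_i}L_i^{-1}1>0 .$$

Otherwise $\|f_n-\bar f\|$ is of exact order $n^{-1/6}$ and $\mathcal F(f_n)-\mathcal F(\bar f)$ of exact order $n^{-4/3}$, no matter how high the order of degeneracy is. Thus, for every such datum, weak convergence improves to norm convergence at an algebraic rate, and this rate is never better than $n^{-1/2}$.

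Let us compare this with earlier work. The general theory gives $\mathcal F(f_n)-\mathcal F(\bar f)=O(1/n)$ [BT09], and in fact $o(1/n)$, but no rate for the iterates. Strong convergence without a rate is obtained for a Banach space variant in [Bre09]. For (1.2) it can be deduced from the fact that strict convergence in $BV$ implies $L_2$–convergence in two dimensions [RS15]. Upper bounds for the iterates are known under growth conditions that have to be assumed [GRV23], and after discretization one has local linear convergence under nondegeneracy conditions [LFP14]. For sparse spikes instead of edges, Chizat [Chi22] found that the rate of the objective depends on the structure of the problem.

The closest geometric work is that of De Castro, Duval and Petit [DDP24], from whom we take the notion of strict stability and the use of smoothly converging level lines. They study the response of minimizers to noise. Under assumptions of their kind, a different algorithm, of conditional gradient type, converges linearly [CIW25]. We are not aware of matching upper and lower bounds for (1.2) in the literature, with or without a nondegeneracy assumption.

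In Section 2 we describe the edges of the minimizer and state the theorem. Section 3 shows that the level lines of the iterates eventually become graphs. Section 4 gives the upper bounds and the lower bound $n^{-1/6}$, and Section 5 the exact asymptotics in the stable case. In Section 6 we give examples of both rates and show that the slow one is exceptional.

## 2 The edges of the minimizer

### 2.1 Preliminaries

Let $\Omega=\mathbb R^2/\mathbb Z^2$. Functions are real, and $\|\cdot\|$ is the norm of $L_2(\Omega)$. We assume throughout:

**(A)** $T$ is the convolution with a real–analytic kernel on $\Omega$ none of whose Fourier coefficients vanishes, and $\|T\|<1$. Moreover $g\in L_2(\Omega)$, $\alpha>0$, and $f_0$ is Lipschitz.

A periodized Gaussian of mass less than one is admissible. Constants in $\lesssim$ and $\asymp$ may depend on $T,g,\alpha,f_0$, and estimates on the iterates are meant for large $n$. With $K=T^*T$ we have $\|Ku\|_{C^1}\lesssim\|Tu\|$. By looking at Fourier coefficients we also obtain:

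**(I)** If $u_j\to u$ as distributions and $\|Tu_j\|\to0$, then $u=0$.

The functional $\mathcal F$ is strictly convex, and it is coercive by the Poincaré–Sobolev inequality and $T1\ne0$. So it has a unique minimizer $\bar f$. The function $p=T^*(g-T\bar f)$ is analytic and belongs to $\alpha\partial J(\bar f)$. Hence

$$D(f):=\alpha J(f)-\langle p,f\rangle\ge0,\qquad D(\bar f)=0 .$$

With $u_n=f_n-\bar f$ we have

$$E_n:=\tfrac12\big(\mathcal F(f_n)-\mathcal F(\bar f)\big)=D(f_n)+\tfrac12\|Tu_n\|^2 . \tag{2.1}$$

Call a set $A\subset\Omega$ *$q$–minimal* if it minimizes $\alpha\operatorname{Per}(A)-\int_Aq$. Sets are identified up to null sets. We use two standard facts.

**(F1)** If $q\in\alpha\partial J(f)$, then every set $\{f>s\}$ is $q$–minimal. The map $Id-P_{\alpha C}$, which is the proximal map of $\alpha J$, preserves the pointwise order. See [CCC+10, CDPP17].

**(F2)** If $q$ is Lipschitz, a $q$–minimal set is bounded by finitely many (possibly no) disjoint simple closed $C^2$ curves. Their curvature with respect to the inner normal is $q/\alpha$. If Lipschitz functions $q_j$ tend uniformly to $p$ and $A_j$ is $q_j$–minimal, then a subsequence of $(A_j)$ converges in $L_1$ to a $p$–minimal set $A$. Along it, $A_j$ eventually arises from $A$ by a normal displacement of $\partial A$ that tends to zero in $C^2$.

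Fact (F2) is the regularity theory of almost minimizers of the perimeter; see [Mag12, Part III] and [AFM13, Theorem 4.2]. These references give convergence in $C^1$, and the curvature equation upgrades it to $C^2$.

### 2.2 Reformulation in terms of curves

An *extremal curve* is a boundary component $\Gamma$ of a $p$–minimal set, equipped with the inner normal $\nu$. Its curvature satisfies $\alpha\kappa=p$, so $\Gamma$ is analytic. Let $\theta$ be arclength on $\Gamma$ and $\rho$ the signed distance in the direction $\nu$. Near $\Gamma$ we use the coordinates $(\theta,y)$, where

$$y=\rho-\tfrac12\kappa(\theta)\rho^2 .$$

The area element is then exactly $d\theta\,dy$.

If we move the boundary component $\Gamma$ of a set $A$ to the graph $y=h(\theta)$, then $D(\mathbf 1_A)$ increases by

$$\mathcal P(h)=\alpha\big(\text{length of the graph}-|\Gamma|\big)+\int_\Gamma\int_0^{h(\theta)}p\,dy\,d\theta=\int_\Gamma\ell(\theta,h,h')\,d\theta .$$

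By minimality, $\mathcal P\ge0$. The length element is $((1-\kappa\rho)^2+\rho'^2)^{1/2}d\theta$. Expanding it and using $p=\alpha\kappa$ on $\Gamma$, we find that $\ell$ is analytic with

$$\ell(\theta,y,z)=\tfrac12\big(\alpha z^2+V(\theta)y^2\big)+O(|y|^3+|z|^3),\qquad V=\partial_\nu p-\alpha\kappa^2 . \tag{2.2}$$

The first variation of $\mathcal P$ is $N(h)=\ell_y-(\ell_z)'$. Its linearization at $0$ and the associated form are

$$L=-\alpha\partial_\theta^2+V,\qquad Q(h)=\int_\Gamma(\alpha h'^2+Vh^2)\,d\theta\ge0 .$$

The lowest eigenvalue of $L$ is simple and has a positive, $L_2$–normalized eigenfunction $\varphi$. We call $\Gamma$ *strictly stable* if this eigenvalue is positive, and *degenerate* if it is zero.

The following auxiliary lemma adapts a classical argument for area minimizers, cf. [Tom73].

**Lemma 2.1** *There are only finitely many extremal curves, and they are pairwise disjoint.*

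*Proof.* Let $A,B$ be $p$–minimal and $x\in\partial A\cap\partial B$. The inequality $\operatorname{Per}(A\cap B)+\operatorname{Per}(A\cup B)\le\operatorname{Per}A+\operatorname{Per}B$ holds between the perimeter measures. By minimality it is an equality, and $A\cap B$ and $A\cup B$ are $p$–minimal. So $x$ lies on the boundary of one of these two sets, which by (F2) has density $1/2$ at $x$. This forces the inner normals of $A$ and $B$ to agree at $x$. By uniqueness for the equation $\alpha\kappa=p$, the two curves through $x$ coincide.

Suppose there are infinitely many extremal curves. By (F2), one of them is *non–isolated*, i.e. a $C^2$–limit of others. For any non–isolated $\Gamma$, the equation $N(h)=0$ has arbitrarily small nonzero solutions, so $\Gamma$ is degenerate. By the analytic implicit function theorem, the system

$$N(h)=\gamma\varphi,\qquad\int_\Gamma h\varphi=\sigma$$

has for small $\sigma$ a unique small solution $(h^\sigma,\gamma(\sigma))\in C^2(\Gamma)\times\mathbb R$. It is analytic in $\sigma$, and $h^\sigma=\sigma\varphi+O(\sigma^2)$. The zeros of $\gamma$ accumulate at $0$. Hence $\gamma\equiv0$ and $\mathcal P(h^\sigma)\equiv0$. Thus a neighborhood of $\Gamma$ is foliated by non–isolated extremal curves.

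The union of the non–isolated curves is therefore open. It is closed by (F2), so it equals $\Omega$, and every extremal curve is non–isolated. By (F2) again, among the $p$–minimal sets with nonempty boundary there is one of least area. Moving one of its boundary curves inward along the foliation gives a contradiction. ■

Denote the extremal curves by $\Gamma_i$, and fix disjoint tubes $U_i=\{|y|<y_0\}$ around them. Let $\mathcal V$ be the finite–dimensional space of functions that are locally constant off $\bigcup_i\Gamma_i$. By (F1), $\bar f\in\mathcal V$, and its jump $a_i$ across $\Gamma_i$ in the direction $\nu$ is nonnegative. We call $\Gamma_i$ an *edge* if $a_i>0$. We usually omit the index $i$ on $L,Q,\varphi,\mathcal P$.

### 2.3 The two rates

On a strictly stable curve, let $w$ be the solution of

$$Lw=1 .$$

Testing with the negative part of $w$ shows $w\ge0$. At a zero of $w$ we would have $-\alpha w''=1$, so in fact $w>0$.

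**Theorem 2.1** *Assume (A), and let $f_n$ be given by (1.2).*

*(i) If $\bar f$ is constant, then $\|f_n-\bar f\|$ and $\mathcal F(f_n)-\mathcal F(\bar f)$ decay at least geometrically.*

*(ii) If $\bar f$ is not constant and all its edges are strictly stable, then*

$$\lim_{n\to\infty}n\|f_n-\bar f\|^2=\lim_{n\to\infty}n^2\big(\mathcal F(f_n)-\mathcal F(\bar f)\big)=\Lambda:=\frac1{12}\sum_{\rm edges}a_i^3\int_{\Gamma_i}w\,d\theta>0 .$$

*Moreover $\|f_n-\Phi_n\|=o(n^{-1/2})$. Here $\Phi_n$ arises from $\bar f$ by replacing each jump with the interpolation, affine in $y$, across the strip $|y|\le a_iw(\theta)/(2n)$.*

*(iii) If some edge is degenerate, then*

$$\|f_n-\bar f\|\asymp n^{-1/6},\qquad\mathcal F(f_n)-\mathcal F(\bar f)\asymp n^{-4/3}.$$

**Remark** Nothing is assumed about the extremal curves with $a_i=0$. The constant $\Lambda$ and the profile $\Phi_n$ do not depend on $f_0$. Some condition on $f_0$ is needed for the lower bounds, as the choice $f_0=\bar f$ shows.

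## 3 The level lines of the iterates

Put $d_n=f_{n-1}-f_n$. The iteration (1.2) says that

$$e_n:=d_n-Ku_{n-1}\in\partial D(f_n),\qquad G_n:=e_n+Ku_n=(Id-K)d_n\in\tfrac12\partial\mathcal F(f_n).$$

The subgradient inequality for $G_n$, tested with $f_{n-1}$ and with $\bar f$, gives

$$E_{n-1}-E_n\ge\langle G_n,d_n\rangle\ge\|G_n\|^2,\qquad E_n\le\langle G_n,u_n\rangle . \tag{3.1}$$

The next lemma relies on the dimension being two.

**Lemma 3.1** *The $f_n$ are Lipschitz, $E_n\to0$, $u_n\to0$ weakly, and $e_n\to0$ uniformly.*

*Proof.* In the equivalent norm $|u|^2=\langle(Id-K)u,u\rangle$, (3.1) gives $2E_n\le|u_{n-1}|^2-|u_n|^2$. So $(u_n)$ is bounded and $\sum E_n<\infty$. Since $E_n$ is nonincreasing, $E_n=o(1/n)$. By (2.1) and (I), $u_n\to0$ weakly.

The iteration map is non–expansive [DTV07], so $\|d_n\|$ is nonincreasing. As $\|d_n\|\lesssim\|G_n\|$, summing (3.1) gives $n\|d_{2n}\|^2\lesssim E_n$. Thus $\|d_n\|=o(1/n)$.

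The map $Id-P_{\alpha C}$ preserves order, and it commutes with translations and with the addition of constants. It therefore does not increase Lipschitz constants. Hence

$$\operatorname{Lip}f_n\le\operatorname{Lip}f_{n-1}+\operatorname{Lip}(p-Ku_{n-1}),$$

and $\operatorname{Lip}f_n\lesssim n$. Fix $\eta>0$. If $|d_n|\ge\eta$ at some point, then $|d_n|\ge\eta/2$ on a disk of radius $\gtrsim\eta/n$, so that $\|d_n\|\gtrsim\eta^2/n$. This is impossible for large $n$. So $d_n\to0$ uniformly, and the same holds for $Ku_{n-1}$. ■

**Proposition 3.1** *For large $n$ we can write*

$$f_n=\bar f+c_n+\sum_iv_i,\qquad v_i=\int_{I_i}\big(\mathbf 1_{\{y>h_s(\theta)\}}-\mathbf 1_{\{y>0\}}\big)\,ds\ \text{ in }U_i,\qquad v_i=0\ \text{ elsewhere}.$$

*Here $c_n\in\mathcal V$, the function $\bar f+c_n$ has nonnegative jumps, and $I_i$ is the (possibly empty) open interval between its two values next to $\Gamma_i$. The functions $h_s\in C^2(\Gamma_i)$, $s\in I_i$, increase strictly with $s$ and satisfy*

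$$f_n(\theta,h_s(\theta))=s,\qquad N(h_s)(\theta)=-e_n(\theta,h_s(\theta)) . \tag{3.2}$$

*As $n\to\infty$ we have $c_n\to0$ and $\sup_s\|h_s\|_{C^2}\to0$. Finally,*

$$D(f_n)=\sum_iD_i,\qquad D_i:=\int_{I_i}\mathcal P(h_s)\,ds\ge0 .$$

*Proof.* All sets $\{f_n>s\}$ are $(p+e_n)$–minimal. By Lemma 3.1, (F2) and an argument by contradiction, there are $\eta_n\to0$ with the following property. Every $\{f_n>s\}$, $s\in\mathbb R$, arises from a $p$–minimal set $A_s$ by moving each boundary curve to a graph $h_s$ with $\|h_s\|_{C^2}\le\eta_n$.

Each component of the complement of the strips $\{|y|\le\eta_n\}$ then lies inside or outside every level set. So $f_n$ is constant on it. These constants define $\bar f+c_n\in\mathcal V$, whose level sets are the $A_s$. In particular its jumps are nonnegative, and $D(\bar f+c_n)=0$ by the coarea formula. Since $u_n=c_n$ off the tubes and $u_n\to0$ weakly, we have $c_n\to0$.

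The layer cake and coarea formulas give the expressions for $f_n$ and $D(f_n)$. By continuity, $f_n\ge s$ on and above the graph of $h_s$, and $f_n\le s$ on and below it. This gives the first identity in (3.2) and the strict monotonicity. The second identity is the Euler–Lagrange equation of $\{f_n>s\}$. ■

We suppress the dependence of $v_i,I_i,h_s,D_i$ on $n$. All terms $o(\cdot)$ below are uniform in $s$ and $\theta$. Note that $|v_i|\le|I_i|=a_i+O(\|c_n\|)$, and that for continuous $\psi$

$$\langle v_i,\psi\rangle=-\int_{I_i}\int_{\Gamma_i}\int_0^{h_s}\psi\,dy\,d\theta\,ds,\qquad\|v_i\|_{L_1}=\int_{I_i}\int_{\Gamma_i}|h_s|\,d\theta\,ds . \tag{3.3}$$

We need one more formula. If $t_i\ge0$ and $b\in\mathcal V$ has a jump of at least $t_i|I_i|$ across each $\Gamma_i$, then

$$D\Big(b+\sum_it_iv_i\Big)=D(b)+\sum_it_iD_i . \tag{3.4}$$

Indeed, in $U_i$ this function is the sum of $t_if_n$, a constant, and a nonnegative multiple of $\mathbf 1_{\{y>0\}}$. Their variations add, and the coarea formula applies to $f_n$.

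## 4 The exponents

### 4.1 Upper bounds

On a degenerate curve, $\mathcal P$ may vanish to arbitrarily high order. The discrepancy makes up for this, because it detects the second moment of the level lines. Moments play a similar role for clustered positive spikes in [DeDP17]. We split

$$h_s=\sigma_s\varphi+k_s,\qquad\sigma_s\in\mathbb R,\quad k_s\perp\varphi\ \text{ in }L_2(\Gamma_i).$$

**Lemma 4.1** *We have*

$$\|c_n\|+\sum_i\int_{I_i}\big(\sigma_s^2+\|k_s\|_{H^1}\big)\,ds\lesssim E_n^{1/2}.$$

*Proof.* Let $h=\sigma\varphi+k$ with $k\perp\varphi$ be small in $C^1$. The gradient in $(y,z)$ of the remainder in (2.2) is $O(y^2+z^2)$. Therefore

$$\mathcal P(h)=\mathcal P(\sigma\varphi)+\tfrac12Q(k)+O\big(\sigma^2\|k\|_{H^1}+\|k\|_{C^1}\|k\|_{H^1}^2\big).$$

Now $\mathcal P(\sigma\varphi)\ge0$, and $Q(k)\gtrsim\|k\|_{H^1}^2$ because the second eigenvalue of $L$ is positive. Hence $\|k\|_{H^1}\lesssim\mathcal P(h)^{1/2}+\sigma^2$. Put

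$$\mu_i=\int_{I_i}\sigma_s\,ds,\qquad\beta_i=\int_{I_i}\sigma_s^2\,ds,\qquad\bar k_i=\int_{I_i}k_s\,ds .$$

Integration in $s$ gives

$$\int_{I_i}\|k_s\|_{H^1}\,ds\lesssim E_n^{1/2}+\beta_i . \tag{4.1}$$

It remains to show that $Z_n:=\|c_n\|+\sum_i(|\mu_i|+\beta_i)\lesssim E_n^{1/2}$.

Suppose instead that $E_n^{1/2}/Z_n\to0$ along a subsequence. The left side of (4.1) is then $O(Z_n)$. Since $h_s\to0$ uniformly, Taylor expansion in (3.3) gives, for smooth $\psi$,

$$\langle u_n,\psi\rangle=\langle c_n,\psi\rangle-\sum_i\int_{\Gamma_i}\Big[(\mu_i\varphi+\bar k_i)\psi+\tfrac12\beta_i\varphi^2\partial_y\psi\Big]d\theta+o(Z_n).$$

Divide by $Z_n$. Along a further subsequence, $(c_n,\mu_i,\beta_i,\bar k_i)/Z_n$ tends to some $(c^*,\mu_i^*,\beta_i^*,k_i^*)$, the last entry weakly in $H^1$. We have $k_i^*\perp\varphi$ and $\|c^*\|+\sum_i(|\mu_i^*|+\beta_i^*)=1$.

Since $\|Tu_n\|/Z_n\to0$, the limit distribution vanishes by (I). Test functions supported off the curves give $c^*=0$. Test functions supported in $U_i$ that equal $y$, respectively $\varphi(\theta)$, near $\Gamma_i$ give $\beta_i^*=0$, respectively $\mu_i^*=0$. This is a contradiction. ■

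If $a_i=0$, then $|v_i|\lesssim\|c_n\|$ and the area of the support of $v_i$ tends to zero. Thus

$$\|v_i\|=o(E_n^{1/2})\qquad\text{if }\Gamma_i\text{ is not an edge}. \tag{4.2}$$

On a strictly stable curve, $Q$ is equivalent to the squared $H^1$–norm, and (2.2) gives

$$2\mathcal P(h_s)=(1+o(1))\,Q(h_s),\qquad\int_{\Gamma_i}h_sN(h_s)\,d\theta=(1+o(1))\,Q(h_s). \tag{4.3}$$

**Proposition 4.1** *In the cases (i), (ii), (iii) of Theorem 2.1 we have $\|u_n\|^m\lesssim E_n$ with $m=2,4,8$, respectively. Accordingly, $E_n$ decays geometrically, is $O(n^{-2})$, or is $O(n^{-4/3})$.*

*Proof.* By Lemma 4.1 and (4.2), $c_n$ and the curves that are not edges contribute $O(E_n^{1/2})$ to $\|u_n\|$. On an edge, $\|v_i\|^2\lesssim\|v_i\|_{L_1}$. By (3.3) and Lemma 4.1 this is $O(E_n^{1/4})$. If the edge is strictly stable, it is $O(D_i^{1/2})=O(E_n^{1/2})$ by (4.3). This proves the first claim.

The second follows by a standard argument, cf. [GRV23]. We may assume $E_n>0$. By (3.1),

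$$E_{n-1}-E_n\ge E_n^2/\|u_n\|^2\ge\lambda E_n^{1+\tau},\qquad\tau=1-2/m,$$

for some $\lambda>0$. For $\tau=0$ this is geometric decay. For $\tau>0$ we get

$$E_n^{-\tau}-E_{n-1}^{-\tau}\ge E_n^{-\tau}\big(1-(1+\lambda E_n^\tau)^{-\tau}\big)\gtrsim1,$$

so $E_n\lesssim n^{-1/\tau}$. ■

This proves part (i) of Theorem 2.1 and the upper bounds in part (iii).

### 4.2 The lower bound at a degenerate edge

We show that the iterates steepen only slowly across a degenerate edge. To this end we test the optimality of $f_n$ against shifts in the direction $\varphi$, in the spirit of the flow interchange method of [MMS09].

**Proposition 4.2** *If some edge $\Gamma_i$ is degenerate, then $\|u_n\|\gtrsim n^{-1/6}$ and $E_n\gtrsim n^{-4/3}$.*

*Proof.* For small $|t|$, let $f_n^t(\theta,y)=f_n(\theta,y-t\varphi(\theta))$ in $U_i$ and $f_n^t=f_n$ elsewhere. This function is Lipschitz, because $f_n$ is locally constant near $\partial U_i$. Its level lines in $U_i$ are $h_s+t\varphi$. Since $e_n\in\partial D(f_n)$,

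$$\langle e_n,f_n^t+f_n^{-t}-2f_n\rangle\le\int_{I_i}\big[\mathcal P(h_s+t\varphi)+\mathcal P(h_s-t\varphi)-2\mathcal P(h_s)\big]ds .$$

The shift preserves area. So the left side equals $-\int_{U_i}(e_n^t-e_n)(f_n^t-f_n)$, where $e_n^t$ is shifted in the same way. We divide by $t^2$ and let $t\to0$. As $e_n$ and $f_n$ are Lipschitz, we obtain

$$-\int_{U_i}\varphi^2\,\partial_ye_n\,\partial_yf_n\le\int_{I_i}\mathcal P''(h_s)[\varphi,\varphi]\,ds . \tag{4.4}$$

The function $\sigma\mapsto\mathcal P(\sigma\varphi)$ is nonnegative, and its derivatives of order at most two vanish at $0$. Hence its third derivative vanishes there too. It follows that

$$\mathcal P''(h_s)[\varphi,\varphi]=\mathcal P''(\sigma_s\varphi)[\varphi,\varphi]+O(\|k_s\|_{H^1})=O(\sigma_s^2+\|k_s\|_{H^1}).$$

By Lemma 4.1, the right side of (4.4) is $O(E_n^{1/2})$.

Put $S_n=\int_{U_i}\varphi^2(\partial_yf_n)^2$. We have $-e_n=f_n-f_{n-1}+Ku_{n-1}$ and $\int_{U_i}|\partial_yf_n|=|I_i||\Gamma_i|$. So the left side of (4.4) is at least $\frac12(S_n-S_{n-1})-O(E_{n-1}^{1/2})$. Proposition 4.1 now gives $S_n-S_{n-1}\lesssim n^{-2/3}$, and hence

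$$S_n\lesssim n^{1/3}.$$

For fixed $\theta$, the function $v_i(\theta,\cdot)$ vanishes near $\pm y_0$, has derivative $\partial_yf_n$ for $y\neq0$, and has a jump of size $|I_i|$ at $0$. Therefore

$$\tfrac12|I_i|^2\le v_i(\theta,0-)^2+v_i(\theta,0+)^2\le2\int|v_i|\,|\partial_yf_n|\,dy .$$

Integrating in $\theta$ and using $|I_i|\to a_i>0$, we find $1\lesssim\|v_i\|S_n^{1/2}$. Thus $\|v_i\|\gtrsim n^{-1/6}$. Since $\|c_n\|\lesssim n^{-2/3}$, also $\|u_n\|\gtrsim n^{-1/6}$. Finally, $E_n\gtrsim\|u_n\|^8\gtrsim n^{-4/3}$. ■

This completes the proof of part (iii).

## 5 The exact constant in the stable case

In this section we are in case (ii). Then $0<E_n\lesssim n^{-2}$, where positivity holds because $f_n$ is continuous and $\bar f$ is not. We write

$$v=\sum_{\rm edges}v_i,\qquad\iint\;=\sum_{\rm edges}\int_{I_i}\int_{\Gamma_i}\cdots\,d\theta\,ds .$$

By Lemma 4.1 and (4.2),

$$\|u_n-v-c_n\|=o(E_n^{1/2}),\qquad\|c_n\|\lesssim E_n^{1/2}. \tag{5.1}$$

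### 5.1 The lower bound

Each step increases the largest value of $w\,\partial_yf_n$ near an edge by at most $1+o(1)$.

**Lemma 5.1** *There are numbers $m_n$ with $m_n/n\to1$ such that $0\le\partial_yf_n\le m_n/w$ in the tube of every edge. Consequently $s\mapsto h_s-sw/m_n$ is nondecreasing.*

*Proof.* Fix an edge. Let $M_n$ be the least number with

$$f_n(\theta,y')-f_n(\theta,y)\le M_n\,(y'-y)/w(\theta)\qquad\text{for all }\theta\text{ and }y<y' .$$

It is finite because $f_n$ is Lipschitz. It suffices to show $M_n\le M_{n-1}+1+o(1)$.

Let $s<s'$ be in $I_i$, and $\delta=h_{s'}-h_s>0$. Then $N(h_{s'})-N(h_s)=\tilde L\delta$, where $\tilde L=\int_0^1N'(h_s+t\delta)\,dt$. This is a linear differential operator of second order whose coefficients tend uniformly to those of $L$. By (3.2),

$$s'-s=\tilde L\delta+\int_{h_s}^{h_{s'}}\partial_y(f_{n-1}-Ku_{n-1})\,dy .$$

Let $\mu=\min(\delta/w)$ be attained at $\theta_0$. There $\delta-\mu w$ has a minimum with value $0$, so

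$$\tilde L\delta(\theta_0)\le\mu\tilde Lw(\theta_0)=\mu(1+o(1)).$$

At $\theta_0$ the integral is at most $\mu(M_{n-1}+o(1))$. Hence, for every $\theta$,

$$s'-s\le(M_{n-1}+1+o(1))\,\delta(\theta)/w(\theta).$$

If $f_n(\theta,y)<s<s'<f_n(\theta,y')$, then $\delta(\theta)\le y'-y$. The claim follows. ■

Let $\bar s$ be the midpoint of $I_i$, and let $\bar h(\theta)$ be the mean of $h_s(\theta)$ over $I_i$. We write

$$h_s=(s-\bar s)\frac w{m_n}+\bar h+r_s ,$$

so that $r_s$ is nondecreasing in $s$ with mean zero. We compare $E_n$ with the two quantities

$$W_n=\iint\frac{h_s^2}{2w},\qquad Y_n=\frac{\|v\|^2}{2m_n}.$$

**Lemma 5.2** *We have*

$$(1+o(1))E_n\ge W_n+\frac\alpha2\iint w^2\big((h_s/w)'\big)^2+\tfrac12\|Tu_n\|^2, \tag{5.2}$$

$$W_n\ge\frac{\Lambda+o(1)}{2n^2}+\iint\frac{(\bar h+r_s)^2}{2w}, \tag{5.3}$$

$$W_n\ge Y_n+\iint\frac{r_s^2}{2w}. \tag{5.4}$$

*In particular, $\liminf n^2E_n\ge\Lambda/2$.*

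*Proof.* Integration by parts and $Lw=1$ give

$$Q(h)=\int_\Gamma\frac{h^2}w+\alpha\int_\Gamma w^2\big((h/w)'\big)^2 .$$

Together with (2.1) and (4.3), this proves (5.2).

For (5.3) we expand the square. The term $(s-\bar s)w/m_n$ contributes $\sum_{\rm edges}\frac{|I_i|^3}{24m_n^2}\int_{\Gamma_i}w$. The cross term is nonnegative by Chebyshev's integral inequality, as $r_s$ is nondecreasing.

For (5.4), fix $\theta$ and put $s_0=f_n(\theta,0)$, $\omega=w/m_n$, $t=s-s_0$ and $b=\sup I_i-s_0$. The function $R(t)=h_s-t\omega$ is nondecreasing. The layer cake formula gives $\frac12\int_{y>0}v^2dy=\int_0^b(b-t)h_s\,dt$. So the contribution of $y>0$ to $W_n-Y_n$ at this $\theta$ is

$$\frac1w\int_0^b\Big[\tfrac12h_s^2-\omega(b-t)h_s\Big]dt=\frac1w\int_0^b\Big[\omega^2\big(\tfrac32t^2-bt\big)+\omega(2t-b)R+\tfrac12R^2\Big]dt .$$

The first term on the right integrates to zero. The second has a nonnegative integral, again by Chebyshev's inequality. The side $y<0$ is symmetric. Hence $W_n-Y_n\ge\iint R^2/(2w)$. Since $r_s$ equals $R$ minus its mean over $I_i$, (5.4) follows. ■

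### 5.2 The matching upper bound

We show that either $n^2E_n$ is already close to $\Lambda/2$, or $E_n$ decreases strictly faster than $n^{-2}$.

**Lemma 5.3** *If $Y_n/E_n\to1$ along a subsequence, then $n^2E_n\to\Lambda/2$ along it.*

*Proof.* By (5.2), (5.4) and $E_n\lesssim n^{-2}$, we have

$$W_n/E_n\to1,\qquad n^2\iint r_s^2\to0,\qquad n\|(\bar h/w)'\|_{L_2(\Gamma_i)}\to0,\qquad n\|Tu_n\|\to0 .$$

Moreover $n\bar h$ and $nc_n$ are bounded in $L_2$. So every subsequence has a further subsequence along which $nc_n\to c^*\in\mathcal V$ and $n\bar h\to\mu_i^*w$ on each edge, with $\mu_i^*\in\mathbb R$. By (3.3) and (5.1), for smooth $\psi$,

$$n\langle u_n,\psi\rangle\to\langle c^*,\psi\rangle-\sum_{\rm edges}a_i\mu_i^*\int_{\Gamma_i}w\psi\,d\theta .$$

By (I) this distribution vanishes, so all $\mu_i^*=0$. Thus $n^2\iint(\bar h+r_s)^2\to0$, which gives $n^2W_n\to\Lambda/2$. ■

**Lemma 5.4** *Let $0<\eta<1$. For all large $n$ with $Y_n\le(1-\eta)E_n$ we have*

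$$n\|G_n\|^2\ge(2+\eta^2/4)E_n .$$

*Proof.* We may assume $n\|G_n\|^2\le3E_n$. Then $\|e_n\|\le\|G_n\|+\|Ku_n\|\lesssim E_n^{1/2}$. We shall test $G_n$ against two directions.

The first direction is $v$. We use the inequality $\langle e_n,f_n-f\rangle\ge D(f_n)-D(f)$ twice, computing $D(f)$ by (3.4). The choice $f=f_n-v_i$ gives $\langle e_n,v_i\rangle\ge D_i$. By (4.2), $D_i=o(E_n)$ whenever $\Gamma_i$ is not an edge, and therefore

$$\langle e_n,v\rangle\ge\sum_{\rm edges}D_i=D(f_n)-o(E_n). \tag{5.5}$$

Next we choose $f=\bar f+\sum_{\rm edges}t_iv_i$ with $t_i=a_i/|I_i|=1+O(\|c_n\|)$. Then $\|f_n-f-c_n\|=o(E_n^{1/2})$ and $D(f_n)-D(f)\ge-o(E_n)$. Hence $\langle e_n,c_n\rangle\ge-o(E_n)$, and

$$\langle Ku_n,c_n\rangle=\langle G_n,c_n\rangle-\langle e_n,c_n\rangle\le o(E_n).$$

By (5.1) this yields

$$\langle Ku_n,v\rangle\ge\|Tu_n\|^2-o(E_n). \tag{5.6}$$

Adding (5.5) and (5.6), we obtain $\langle G_n,v\rangle\ge(1-o(1))E_n$.

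The second direction is $\zeta=-y\,\partial_yf_n$ in the tubes of the edges, extended by zero. The substitution $s=f_n(\theta,y)$ gives $\langle\zeta,\psi\rangle=-\iint h_s\,\psi(\theta,h_s)$ for continuous $\psi$. By (3.2), (4.3) and (5.5),

$$\langle e_n,\zeta\rangle=\iint h_sN(h_s)=2D(f_n)+o(E_n).$$

Comparison with (3.3) shows

$$|\langle Ku_n,\zeta-v\rangle|\lesssim\|Ku_n\|_{C^1}\iint h_s^2=o(E_n).$$

With (5.6) and (2.1) we get $\langle G_n,\zeta\rangle\ge(2-o(1))E_n$.

It remains to compute norms. Lemma 5.1 gives $\|\zeta\|^2\le m_n\iint h_s^2/w=2m_nW_n$. Integration by parts on $y>0$ and on $y<0$ gives $\langle\zeta,v\rangle=\frac12\|v\|^2=m_nY_n$. For fixed $t>0$, using $W_n\le(1+o(1))E_n$, we conclude

$$\begin{aligned}
m_n\|G_n\|^2&\ge2\langle G_n,\zeta+tv\rangle-m_n^{-1}\|\zeta+tv\|^2\\
&\ge(4+2t-o(1))E_n-2W_n-2tY_n-2t^2Y_n\\
&\ge(2+2t\eta-2t^2-o(1))E_n .
\end{aligned}$$

The choice $t=\eta/2$ proves the lemma. ■

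*Proof of Theorem 2.1 (ii).* Fix $\varepsilon>0$, and call $n$ *bad* if $n^2E_n\ge\Lambda/2+\varepsilon$. By Lemma 5.2, $\limsup Y_n/E_n\le1$. So Lemma 5.3 provides $\eta\in(0,1)$ such that $Y_n\le(1-\eta)E_n$ for all large bad $n$. By Lemma 5.4 and (3.1), there is $n_0$ such that every bad $n>n_0$ satisfies

$$(n-1)^2E_{n-1}\ge\Big(1-\frac1n\Big)^2\Big(1+\frac{2+\eta^2/4}n\Big)n^2E_n\ge\Big(1+\frac{\eta^2}{8n}\Big)n^2E_n .$$

In particular $n-1$ is bad too. Descending to $n_0$, we get

$$n_0^2E_{n_0}\ge\frac\Lambda2\prod_{j=n_0+1}^n\Big(1+\frac{\eta^2}{8j}\Big).$$

The product tends to infinity with $n$, so only finitely many $n$ are bad. Together with Lemma 5.2 this proves $n^2E_n\to\Lambda/2$, which is the claim about $\mathcal F$.

Now (5.2) and (5.3) give $n^2\iint(\bar h+r_s)^2\to0$, and hence

$$\iint|h_s-(s-\bar s)w/n|=o(1/n).$$

The level lines of $\Phi_n$ near $\Gamma_i$ are the graphs $tw/n$, $|t|<a_i/2$. Since $|I_i|\to a_i$, the layer cake formula gives $\|v-(\Phi_n-\bar f)\|_{L_1}=o(1/n)$. These functions are uniformly bounded, so by (5.1) we have $\|f_n-\Phi_n\|^2=o(1/n)$. Finally, direct integration gives $\|\Phi_n-\bar f\|^2=\Lambda/n$. ■

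## 6 Illustrations

Both rates occur for every blur satisfying (A) and every $\alpha>0$, even with the same minimizer. Let $\bar f=a\mathbf 1_{\{0<x_1<1/2\}}$ with $a>0$. Let $z$ be a trigonometric polynomial with $|z|\le1$, $z(0)=1$ and $z(1/2)=-1$, and put

$$p(x)=-\alpha z'(x_1),\qquad g=T\bar f+(T^*)^{-1}p .$$

Here $(T^*)^{-1}p$ is a trigonometric polynomial, so $g$ is analytic. We have $p\in\alpha C$ and $\langle p,\bar f\rangle=2\alpha a=\alpha J(\bar f)$. Hence $\bar f$ is the minimizer of (1.1). Its two edges are straight, and $V=\alpha|z''|$ is constant on each.

**Example 1.** For $z=\cos2\pi x_1$ we have $V=4\pi^2\alpha$ and $w=1/V$. Whatever the admissible blur and the Lipschitz initial guess,

$$n\|f_n-\bar f\|^2\to\frac{a^3}{24\pi^2\alpha}.$$

**Example 2.** For $z=\frac32\cos2\pi x_1-\frac12\cos^32\pi x_1$ we have $p=3\pi\alpha\sin^32\pi x_1$ and $V=0$. Both edges are degenerate, and $\|f_n-\bar f\|\asymp n^{-1/6}$.

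The second example is exceptional. We show this by the transversality argument familiar from bumpy metric theorems [Whi91]. It rests on Smale's theorem [Sma65]: the critical values of a $C^r$ Fredholm map between second countable Banach manifolds form a meagre set if $r>\max(0,\text{index})$.

**Proposition 6.1** *Fix $T$ and $\alpha$ as in (A). The set of $g\in L_2(\Omega)$ for which case (iii) occurs is meagre.*

*Proof.* By separability, there are countably many reference systems of disjoint smooth closed curves, with normals and disjoint tubes, such that every finite ordered system of disjoint smooth simple closed curves with normals consists of graphs in the tubes of one of them. It suffices to treat one reference system $(\Sigma_i)$.

For graphs $h\in\prod_iC^2(\Sigma_i)$, let $\Omega_1,\dots,\Omega_l$ be the complementary regions. For $b\in\mathbb R^l$ put $f=\sum_jb_j\mathbf 1_{\Omega_j}$ and $q=T^*(g-Tf)$. Define $\Psi(h,b,g)\in\prod_iC^0(\Sigma_i)\times\mathbb R^l\times\mathbb R$ to consist of

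- the functions $q-\alpha\kappa$ along the graphs;
- the numbers $\int_{\Omega_j}q-\alpha\sum\pm\,\text{length}$, where the sum runs over the boundary curves of $\Omega_j$, with sign $+$ if $\nu$ points into $\Omega_j$ and $-$ if it points out;
- the lowest eigenvalue of $-\alpha\partial_\theta^2+\partial_\nu q-\alpha\kappa^2$ on the first graph.

Suppose $f$ is the minimizer for $g$, the graphs are its edges, and the first edge is degenerate. Then $\Psi(h,b,g)=0$. Here the second group of equations expresses stationarity of $\mathcal F$ in the $b_j$.

The map $\Psi$ is $C^1$, because the kernel is smooth and the eigenvalue is simple. Up to compact terms, $\partial_{(h,b)}\Psi$ consists of periodic second order operators with nonvanishing leading coefficients. As there is one extra scalar equation, it is Fredholm of index $-1$. The derivative in $g$ sends $\dot g$ to

$$\Big(\psi|_{\text{graphs}},\ \int_{\Omega_j}\psi,\ \int_{\text{first graph}}\varphi^2\partial_\nu\psi\Big),\qquad\psi=T^*\dot g .$$

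A functional annihilating its range defines a distribution: the sum of a measure on the curves, a piecewise constant function and a double layer. This distribution annihilates all trigonometric polynomials, so it vanishes, and so do its three parts. Thus $\partial_g\Psi$ has dense range.

The range of $d\Psi$ also contains a closed subspace of finite codimension. Hence $d\Psi$ is onto, with a bounded right inverse, at each zero of $\Psi$. So $\Psi^{-1}(0)$ is a separable $C^1$ manifold, and its projection to $g$ is Fredholm of index $-1$. Every point is critical for such a map, and its image is meagre by Smale's theorem. ■

## 7 Conclusion

We have determined the speed of the BV iteration of [DTV07] on the two–dimensional torus, for injective analytic blurs of norm less than one and Lipschitz initial guesses. Unless the minimizer is constant, the number of steps needed for $L_2$–accuracy $\varepsilon$ is either asymptotic to $\Lambda\varepsilon^{-2}$ or of order $\varepsilon^{-6}$, the latter only for a meagre set of data. In the first case the iterates render each edge as a linear ramp of width $a_iw/n$.

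We have not identified an asymptotic constant in the degenerate case. The theorem also does not cover non–analytic kernels, rough initial guesses or higher dimensions.
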